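# Minimising Surprises with Bounded Memory: A Five-Step Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-monotonic theories of action explain observations by preferring less surprising histories. We ask which preferences an agent can follow indefinitely with finite memory. Over a finite set of assumptions, we consider all strict partial orders on histories that ignore a common past or future and rate a step without surprises best and a step at which every assumption fails worst. Suppose that such an order compares almost all pairs of histories and can be followed with finite memory in every finite domain. We prove that, up to time reversal, it either gives the first time point a veto or refines an exponentially discounted sum whose base is at least the plastic number $1.3247\ldots$. Consequently one worst step outweighs everything that happens five or more steps later (or earlier), however large the memory. The number five is optimal. If any fixed positive fraction of pairs may remain uncompared, finite memory suffices to agree with counting on arbitrarily long windows. Finally, set inclusion, the order used by Vo and Foo, is the only finite-memory order in our class that treats all dated assumptions alike.

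## 1. Motivation and Introduction

An agent that reasons about action relies on assumptions: fluents keep their values, and actions have their usual effects. When observations contradict these assumptions, some must be given up, and there is usually more than one way to do so. A *minimisation policy* says which ways are preferable.

Vo and Foo (2005) treat the frame, qualification and ramification problems by making such assumptions explicit. Their correctness results are relative to a policy that they postulate in their Assumption 1: minimise surprises under set inclusion. They also observe that the field lacks a general criterion for choosing between formalisms (their Section 6.3). Among their open problems is *localisation*, that is, keeping down the number of assumptions that a reasoner has to consider (their Section 7).

This paper turns localisation in time into such a criterion. Every step creates new dated assumptions. An agent that runs indefinitely would like to replace the old ones by a summary of fixed size, without changing any present or future conclusion. We determine what this requirement does to the policy. Throughout, a *surprise* is the failure of any assumption, whether an uncaused change or a failed action.

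### 1.1 The Choice of a Policy

Three policies recur in the literature. Dupin de Saint-Cyr and Lang (2011) compare these and several variants.

1. *Set inclusion* prefers one history to another when its surprises form a proper subset. It leaves most pairs of histories uncompared.

2. *Counting* prefers fewer surprises. It compares almost all pairs, but requires unbounded counters.

3. *Chronological minimisation* (Kautz, 1986; Shoham, 1988) lets the earliest difference decide. In Kautz's Stolen Car Problem it concludes that the car was taken at the last possible moment.

**Example 1** A lamp is permanently wired to exactly one of two switches. At each step the agent flips some switches and sees the lamp change. A surprise occurs if the wired switch was not flipped.

At time 0 the agent flips only the second switch. At times 1 to 4 it flips both. At each of the next million time points it flips only the first. If the first switch is wired, there has been one surprise. If the second is wired, there have been a million.

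Counting concludes that the first switch is wired. Set inclusion remains undecided. Chronological minimisation concludes that the second is wired. □

One might expect a good compromise, such as a policy that favours late surprises very slightly, compares almost everything, and needs a large but finite memory. We show that no such policy exists under the conditions of Definition 3.1. Every one of them that compares almost all pairs with finite memory reaches the wrong conclusion in Example 1, or in the same narrative told backwards.

### 1.2 Earlier Results

1. Doyle and Wellman (1991) transfer Arrow's theorem to the aggregation of default preferences. Friedman and Halpern (1996) study a Markov assumption for plausibility orders on runs, and Amir and Russell (2003) study compact logical filtering. These works do not derive the form of a policy from a memory bound.

2. Koopmans (1960) derives discounting from stationarity, separability and continuity of a *complete* preference over a connected set of outcomes (see also Bleichrodt, Rohde, & Wakker, 2008). Martin and Scott (1997) and Perlo-Freeman and Pröhle (1997) study *total* orders on strings over two letters that are compatible with concatenation, the latter by means of position-sensitive weights. We claim no novelty for the mere existence of a discount rate for total orders. Our orders are partial, our outcome set is finite, and we assume neither continuity nor additivity.

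3. When a discounted sum is *given*, its treatment by finite automata is well understood. For rational bases see Boker and Henzinger (2014) and Bansal, Chaudhuri, and Vardi (2022). For real bases the answer involves Pisot numbers (Frougny, 1992; Berend & Frougny, 1994; Frougny & Pelantová, 2018). We use the carry automata of this literature at the end of our argument. Our main task is to produce a sum from an order that is not defined by numbers.

### 1.3 Towards a Solution

Our results are as follows.

1. A policy with bounded memory that compares almost all pairs either gives an end point of time a veto, or refines a discounted sum with base at least the plastic number. In both cases it obeys a *five-step law* (Theorem 1).

2. With a single assumption, such a policy refines a discounted sum whose base is a Pisot number at most 2. All these bases occur, and five cannot be replaced by four (Theorem 2).

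3. The law fails if "almost all" is weakened to "all but a fraction $\delta$", for any $\delta>0$ (Theorem 3).

4. Set inclusion is the only impartial policy with bounded memory (Theorem 4). This derives Vo and Foo's postulate from symmetry and localisation.

Section 2 states the published results that we use. Section 3 defines policies and their memory, and Section 4 develops the combinatorial tools. Sections 5 and 6 present the theorems, and Section 7 discusses their scope. Lemmas are proved where they are stated. The proofs of the theorems are in the Appendix.

## 2. Pisot Numbers

A *Pisot number* is a real algebraic integer greater than 1 whose other conjugates have modulus less than 1. In particular, 2 is a Pisot number. For $\theta>1$ let

$$S(\theta)=\Big\{\sum_{i<n}e_i\theta^i \;\Big|\; n\ge0,\ e_i\in\{-1,0,1\}\Big\}.$$

- **Siegel (1944).** The least Pisot number is the *plastic number* $\rho=1.3247\ldots$, the real root of $x^3-x-1$.
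- **Garsia (1962).** If $\theta$ is a Pisot number, then $S(\theta)$ has finitely many points in each bounded interval.
- **Feng (2016).** If $1<\theta<2$ and $\theta$ is not a Pisot number, then $S(\theta)$ is dense in $\mathbb R$.

Since $x^5-x^4-1=(x^3-x-1)(x^2-x+1)$, we have

$$\sum_{t\ge5}\rho^{-t}=1. \tag{1}$$

We also use standard facts about regular languages, Sperner's theorem, Fekete's lemma, and the fact that a Lipschitz function is the integral of its derivative. We fix a Banach limit $\operatorname{LIM}$, that is, a positive, shift-invariant linear functional on bounded sequences that extends the ordinary limit.

## 3. Policies and Domain Descriptions

### 3.1 Policies

Let $\Sigma$ be a finite set of *patterns*. The intended case is $\Sigma=2^{\mathcal{AB}}$, where $\mathcal{AB}$ is a finite non-empty set of undated frame and qualification assumptions. A pattern then lists the assumptions that fail at one step.

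A *record* is a word $u=u_0\cdots u_{n-1}$ over $\Sigma$. Its length is $|u|$, and $\varepsilon$ is the empty word. When $\Sigma=2^{\mathcal{AB}}$, we identify $u$ with a subset of $\{0,\dots,n-1\}\times\mathcal{AB}$ and write $\#u$ for its size.

**Definition 3.1** A *policy* is a strict partial order $\prec$ on $\Sigma^*$, relating only records of equal length, such that:

- **(P1)** $u\prec v$ iff $xuy\prec xvy$, for all records $x,y$;
- **(P2)** there are distinct patterns $0$ and $1$ with $0\prec a$ for all $a\ne0$, and $a\prec1$ for all $a\neq1$.

We read $u\prec v$ as "$u$ is preferred to $v$", and write $u\preceq v$ if $u\prec v$ or $u=v$. Condition (P1) says that a shared past or future does not affect a comparison. In (P2), the intended patterns are $0=\emptyset$ and $1=\mathcal{AB}$. Priorities and interactions between different assumptions are otherwise unrestricted.

By (P1) and transitivity, inequalities can be concatenated. In particular, $0^n\preceq w\preceq1^n$ for all $w\in\Sigma^n$. The *mirror image* of a policy compares the reversed records, and is again a policy.

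**Definition 3.2** Let $\iota(n)$ be the fraction of pairs $(u,v)\in\Sigma^n\times\Sigma^n$ with neither $u\prec v$ nor $v\prec u$. A policy is *decisive* iff $\liminf_n\iota(n)=0$. It is *ranked* iff incomparability is transitive on each $\Sigma^n$.

Ranked orders are those that underlie rational consequence (Lehmann & Magidor, 1992).

**Observation 1** *A ranked policy on $\{0,1\}$ is decisive.*

*Proof.* The records incomparable with a given record are pairwise incomparable, so they form an antichain under inclusion. By Sperner's theorem, $\iota(n)\le 2^{-n}\binom n{\lfloor n/2\rfloor}\to0$. □

**Definition 3.3** A *discounted sum* with base $\theta>1$ is a function

$$V(u)=\sum_{t<|u|}c(u_t)\,\theta^{-t},$$

where $c:\Sigma\to[0,1]$, $c(0)=0$ and $c(1)=1$. A policy *refines* $V$ iff $u\prec v$ whenever $|u|=|v|$ and $V(u)<V(v)$.

### 3.2 Domains and Memory

**Definition 3.4** A *finite domain* consists of a finite set $Q$ of states, a set of initial states, a finite set $E$ of *reports*, and a set of transitions $(q,e,a,q')\in Q\times E\times\Sigma\times Q$.

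A *narrative* is a word $\nu\in E^*$. An *explanation* of $\nu$ is a path from an initial state whose reports spell $\nu$. Its patterns form its record. It is *plausible* iff no explanation of $\nu$ has a preferred record. We write $Bel(\nu)$ for the set of final states of the plausible explanations of $\nu$.

A report says what was done and observed during one step. Thus we consider propositional theories with unit-duration steps whose narrative arrives in temporal order. Concurrent actions, non-determinism and indirect effects can all be written into the transitions.

**Definition 3.5** A policy has *bounded memory* iff for every finite domain there is a deterministic finite automaton that outputs $Bel(\nu)$ after reading any narrative $\nu$.

The automaton may depend on the domain and may be as large as we please. The *comparison language* of a policy is the set of words $(u_0,v_0)\cdots(u_{n-1},v_{n-1})$ over $\Sigma\times\Sigma$ with $u\prec v$.

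**Lemma 1** *A policy has bounded memory iff its comparison language is regular.*

*Proof.* ($\Rightarrow$) Take two states $q,q'$, both initial, and $E=\Sigma\times\Sigma$. On the report $(a,b)$, let $q$ loop with pattern $a$ and $q'$ loop with pattern $b$. A narrative is a pair $(u,v)$, and its belief set is $\{q\}$ iff $u\prec v$.

($\Leftarrow$) Non-empty explanations form a regular language over the alphabet of transitions. A non-deterministic automaton recognises the implausible ones by guessing a second explanation of the same narrative and checking that its record is preferred. Hence the plausible explanations ending in a given state $q$ form a regular language. Projecting onto reports shows that $\{\nu\mid q\in Bel(\nu)\}$ is regular. Take the product of deterministic automata for these languages. □

By Lemma 1, bounded memory passes to the mirror image. So does decisiveness.

**Example 1** (*continued*) The lamp realises the two-state domain of this proof for $\Sigma=\{0,1\}$. Flip the first switch at time $t$ iff $u_t=0$, and the second iff $v_t=0$. The two explanations then have records $u$ and $v$. The narrative of Section 1.1 gives $u=10^{n+4}$ and $v=0^51^n$, where $n$ is one million. □

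## 4. Irrevocable Preferences

We now ask when one record can still overtake another. The following relations are defined on records of arbitrary, possibly different, lengths.

**Definition 4.1** We write $u\lesssim v$ iff $ux\prec vy$ for some $x,y$. We write $u\ll v$ iff $v\lesssim u$ fails. Records $u$ and $v$ *overlap* iff $u\lesssim v$ and $v\lesssim u$.

Thus $u\ll v$ means that no continuation of $v$ is preferred to any continuation of $u$. Since $u0\prec u1$, a record overlaps itself and each of its prefixes. Part (e) below says that $\ll$ is an interval order in the sense of Fishburn (1970).

**Lemma 2** *Every decisive policy has the following properties.*

- (a) *$u\ll v$ iff $wu\ll wv$. If $u\ll v$, then $ux\ll vy$ for all $x,y$.*
- (b) *If $u\preceq u'\ll v'\preceq v$, then $u\ll v$.*
- (c) *If $u\lesssim v$, then $u0\lesssim v$ and $u\lesssim v1$. If also $|u|=|v|$, then $u0^m\prec v1^m$ for some $m$.*
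- (d) *If $u\ll v$, then $u\lesssim v$.*
- (e) *If $u\ll v\lesssim v'\ll w$, then $u\ll w$. In particular, $\ll$ is transitive.*
- (f) *If $ux\ll z\ll vx$ and these three records have equal length, then $u\prec v$.*
- (g) *If $u\lesssim z_1\ll z_2\ll z_3\ll z_4$ and these five records have equal length, then $u\ll z_4$.*

*Proof.* Parts (a) and (b) follow from the definition, (P1) and transitivity. For (c), note that $ux\prec vy$ implies $u0^{|x|+1}\prec v1^{|y|+1}$.

Decisiveness is used through the following fact.

> (∗) Given finitely many pairs $(u_i,v_i)$ of records of length $n$, there are $s,t$ of equal length such that $u_is$ and $v_it$ are comparable for every $i$.

Indeed, choose $s,t\in\Sigma^{N-n}$ uniformly and independently. Each extended pair is incomparable with probability at most $|\Sigma|^{2n}\iota(N)$, which is arbitrarily small for suitable $N$.

(d) Extend $u$ and $v$ to equal length and apply (∗). The extension of $v$ cannot be the preferred one.

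(e) Suppose $w\lesssim u$. By appending zeros, we obtain extensions $\hat w\prec\hat u$ and $\hat v\prec\hat v'$ of the four records, all of equal length. By (a), $\hat u\ll\hat v$. By (d) and (c), $\hat u0^m\prec\hat v1^m$ for some $m$. Then

$$\hat w0^m\prec\hat u0^m\prec\hat v1^m\prec\hat v'1^m.$$

So $w\lesssim v'$, contrary to $v'\ll w$.

(f) Apply (∗) to $(ux,z)$ and $(vx,z)$. The hypothesis fixes the direction of both comparisons, so $uxs\prec zt\prec vxs$. Now cancel $xs$ by (P1).

(g) By (c) and (a), $u0^m\prec z_11^m\ll z_20^m\ll z_30^m$ for some $m$. By (b) and (f), $u\prec z_3$. By (b), $u\ll z_4$. □

Bounded memory guarantees that irrevocable preferences exist in at least one direction of time.

**Lemma 3** *If a policy has bounded memory, then it or its mirror image satisfies $0^k\ll1^k$ for some $k\ge1$.*

*Proof.* Suppose $1^n\lesssim0^n$ for all $n$. Take a deterministic automaton with $K$ states for the comparison language. After reading $(1,0)^n$ it can reach an accepting state, and hence can do so in fewer than $K$ steps. By (P1) and (P2),

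$$1^n0^m\prec0^n1^m\qquad\text{for all }n\text{ and all }m\ge K.$$

If the same supposition holds for the mirror image, then also $0^m1^n\prec1^m0^n$ for all $n$ and all large $m$. Taking $n=m$ gives a contradiction. □

**Definition 4.2** A policy is *split* iff $\Sigma$ can be partitioned into non-empty sets $A,B$ with $a\ll b$ for all $a\in A$ and $b\in B$. A *chain* is a sequence $z_1\ll\cdots\ll z_r$. We write $P_n$ for the greatest number of members of a chain in $\Sigma^n$.

**Lemma 4** *Let the policy be decisive and not split. A chain in $\Sigma^{|u|+n}$ whose members all overlap $u$ has at most $6P_n$ members.*

*Proof.* We first show that if $z$ overlaps a record $y$, then $z$ overlaps $ya$ for some pattern $a$. Otherwise $\Sigma$ is partitioned into $A=\{a\mid ya\ll z\}$ and $B=\{a\mid z\ll ya\}$. By Lemma 2(c), $0\notin B$ and $1\notin A$, so both sets are non-empty. Transitivity and Lemma 2(a) give $a\ll b$ for all $a\in A$, $b\in B$. The policy would be split.

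Now let $z_1\ll\cdots\ll z_r$ be the chain. By induction, each $z_i$ overlaps $uw_i$ for some $w_i\in\Sigma^n$. Let $i+6\le r$. Lemma 2(g) gives $uw_i\ll z_{i+3}$. Also $z_{i+3}\ll uw_{i+6}$, since otherwise Lemma 2(g) would give $uw_{i+6}\ll z_{i+6}$. Hence $w_i\ll w_{i+6}$. So $w_1,w_7,w_{13},\dots$ is a chain, and $\lceil r/6\rceil\le P_n$. □

**Lemma 5** *Let the policy be decisive and not split, and suppose $0^k\ll1^k$. Then there is a $\theta$ with $1<\theta\le|\Sigma|$ such that $\theta^n/12\le P_n\le\theta^n$ for all $n$.*

*Proof.* Given chains $(u_i)$ in $\Sigma^m$ and $(w_j)$ in $\Sigma^n$, the records $u_iw_j$ form a chain in lexicographic order. Hence $P_{m+n}\ge P_mP_n$.

Conversely, let $z_1\ll\cdots\ll z_r$ lie in $\Sigma^{m+n}$, and let $u_i$ be the prefix of $z_i$ of length $m$. The indices $j$ with $z_j\ll u_i$ form an initial segment, and those with $u_i\ll z_j$ form a final segment. The remaining indices include $i$, and by Lemma 4 there are at most $M=6P_n$ of them. Therefore $u_i\ll z_{i+M}\ll u_{i+2M}$ whenever $i+2M\le r$. This gives $r\le2MP_m$, so $P_{m+n}\le12P_mP_n$.

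Thus $P_n$ is supermultiplicative and $12P_n$ is submultiplicative. By Fekete's lemma, $\theta=\lim P_n^{1/n}$ exists and satisfies the stated bounds on $P_n$. Finally, $P_k\ge2$ and $P_n\le|\Sigma|^n$. □

## 5. Decisive Policies: The Five-Step Law

We can now state the main result.

**Theorem 1** *Let $\prec$ be a decisive policy with bounded memory. After replacing it by its mirror image if necessary, at least one of the following holds.*

1. *(Veto) There is a partition $\Sigma=A\cup B$ with $0\in A$ and $1\in B$ such that $aw\prec bw'$ whenever $a\in A$, $b\in B$ and $|w|=|w'|$.*
2. *(Discounting) The policy refines a discounted sum whose base $\theta$ is an algebraic integer with $\rho\le\theta\le|\Sigma|$. If $\theta<2$, then $\theta$ is a Pisot number.*

*In either case the policy obeys the five-step law:*

$$0^5w\prec1w'\qquad\text{whenever }|w'|=|w|+4. \tag{2}$$

The proof measures a record by the length of the longest chain below it. This counting idea is modelled on the construction of constant-slope models of interval maps (Parry, 1966; Milnor & Thurston, 1988). In our setting the continuations of different records interleave, so counting only shows that a delay of one step divides distances by *at most* $\theta$. Lemma 4 bounds the total excess over all delays, and a differentiation argument then shows that there is no excess.

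With one assumption the possible bases can be listed exactly.

**Theorem 2** *Let $\Sigma=\{0,1\}$.*

1. *Every decisive policy with bounded memory, or else its mirror image, refines a discounted sum whose base is a Pisot number at most 2.*
2. *If the base of a discounted sum $V$ is a Pisot number, then "$u\prec v$ iff $V(u)<V(v)$" defines a ranked, decisive policy with bounded memory.*
3. *For the base $\rho$, neither this policy nor its mirror image satisfies $0^4w\prec1w'$ for all $w,w'$ with $|w'|=|w|+3$.*

Part 2 is essentially Frougny's (1992) construction, and we include its short proof. For ranked policies, the law applies to every pair of comparable patterns.

**Corollary 1** *Let $\prec$ be a ranked policy with bounded memory on any $\Sigma$, and let $a\prec b$ be patterns. Then either $a^5b^n\prec ba^{n+4}$ for all $n$, or $b^na^5\prec a^{n+4}b$ for all $n$.*

*Proof.* The restriction to $\{a,b\}^*$ is a ranked policy with a regular comparison language. Apply Observation 1, Lemma 1 and Theorem 1. □

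In particular, take $a=\emptyset$ and let $b$ contain a single frame or qualification assumption. The corollary shows that no arrangement of priorities between assumptions removes the effect.

**Example 1** (*continued*) Under (2), the record $0^51^n$ is preferred to $10^{n+4}$ for every $n$. The agent concludes that the second switch is wired and that the lamp has changed by itself a million times. If the mirror image obeys (2), the agent reaches that conclusion on the reversed narrative. □

## 6. Indecisive Policies

Theorem 1 is not an approximation statement about limited numerical precision. An arbitrarily small amount of indecision removes the five-step law.

**Theorem 3** *Let $\Sigma=2^{\mathcal{AB}}$, $W\ge1$ and $\delta>0$. There is a policy with bounded memory such that $\limsup_n\iota(n)\le\delta$, and $u\prec v$ whenever $|u|=|v|\le W$ and $\#u<\#v$.*

By (P1), this policy prefers fewer surprises whenever two records differ only within a window of $W$ steps. For $W\ge7$, neither it nor its mirror image obeys (2).

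At the other extreme, we may require that no date and no assumption be favoured at all.

**Definition 6.1** A policy on $2^{\mathcal{AB}}$ is *impartial* iff, for each $n$, it is invariant under all permutations of $\{0,\dots,n-1\}\times\mathcal{AB}$.

Set inclusion and counting are both impartial.

**Theorem 4** *Proper set inclusion is the only impartial policy with bounded memory.*

## 7. Discussion and Future Work

Within the class of Definition 3.1, a policy with bounded memory either leaves a fixed positive fraction of pairs uncompared at every length, or obeys the five-step law in one direction of time. The anomaly that Kautz found in chronological minimisation therefore reflects a general constraint. Vo and Foo's policy avoids it by leaving pairs uncompared, and Theorem 4 shows that an impartial agent with bounded memory has no other choice.

The three main hypotheses of Theorem 1 are all needed.

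- *Decisiveness.* This is shown by Theorem 3.
- *Bounded memory.* Counting is decisive and violates the law in both directions. It can be followed with one counter per state, so logarithmic memory already suffices to escape.
- *Condition (P1).* Divide time into fixed blocks of seven steps, count the surprises in each block, and compare the counts lexicographically. This order is regular and decisive and violates the law in both directions, but its comparisons depend on the calendar.

Several questions remain. Theorem 1 does not describe how ties in the discounted sum are broken, or how a veto policy compares records that the veto does not separate. We have treated localisation in time, whereas Vo and Foo also ask for the restriction of a large vocabulary to a relevant part. Finally, it would be useful to know the least memory with which given values of $W$ and $\delta$ can be achieved in Theorem 3.

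## Appendix A

**Theorem 1** *Up to mirror image, a decisive policy with bounded memory has a veto or refines a discounted sum with a base as stated in Section 5. It obeys (2).*

*Proof:* By Lemma 3 we may assume $0^k\ll1^k$.

Suppose first that the policy is split, with parts $A$ and $B$. By (P2), $0\in A$ and $1\in B$. Let $a\in A$, $b\in B$ and $|w|=|w'|$. Lemma 2(a) gives $aw0\ll aw1\ll bw'0$, and Lemma 2(f) gives $aw\prec bw'$. This is the veto case, and (2) follows.

From now on the policy is not split. Take $\theta$ from Lemma 5 and put $\beta=1/\theta$. A chain is *below* $u$ if each of its members $z$ satisfies $z\ll u$. Let $N_n(u)$ be the greatest number of members of a chain in $\Sigma^n$ below $u$, and define

$$V(u)=\operatorname{LIM}_n\ \beta^nN_n(u).$$

The sequence lies in $[0,1]$ by Lemma 5. We show that $V$ is a positive multiple of a discounted sum.

(i) *Monotonicity.* By Lemma 2(a), (c) and (b), respectively,

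$$V(u)\le V(ux),\qquad V(u0)=V(u),\qquad u\prec v\ \Rightarrow\ V(u)\le V(v). \tag{3}$$

Every record overlaps $\varepsilon$, so $V(\varepsilon)=0$.

(ii) *The effect of a delay.* We claim that for every pattern $a$,

$$V(u)<V(v)\ \Rightarrow\ V(av)-V(au)\ge\beta\,\big(V(v)-V(u)\big). \tag{4}$$

Since $V(u)<V(v)$, some record $z$ satisfies $u\lesssim z\ll v$. Then $au\lesssim az\ll av$. By Lemma 2(e), every chain below $au$ is also below $av$.

Fix $n$. Let $z_1,\dots,z_r$ be a longest chain in $\Sigma^n$ below $v$. Its members with $z_i\ll u$ form an initial segment $z_1,\dots,z_s$, where $s\le N_n(u)$. Let $y_1,\dots,y_t$ be a longest chain in $\Sigma^{n+1}$ below $au$. Then

$$y_1,\dots,y_t,\ az_{s+2},\dots,az_r$$

is a chain below $av$. Either part may be empty. If neither is, they join by Lemma 2(e), since $y_t\ll au\lesssim az_{s+1}\ll az_{s+2}$. Hence

$$N_{n+1}(av)-N_{n+1}(au)\ge N_n(v)-N_n(u)-1.$$

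Multiplying by $\beta^{n+1}$ and applying $\operatorname{LIM}$ proves (4).

(iii) *The range of continuations.* Put $\ell(u)=\sup_xV(ux)-V(u)$. We claim that

$$0<\ell(u)\le6\beta^{|u|},\qquad \ell(vu)\ge\beta^{|v|}\ell(u). \tag{5}$$

Consider a chain in $\Sigma^{|u|+n}$ below $ux$. At most $N_{|u|+n}(u)$ of its members satisfy $z\ll u$. Any other member $z$ satisfies $u\lesssim z$. It also satisfies $z\lesssim u$, because $z\lesssim ux$ by Lemma 2(d). So it overlaps $u$. By Lemmas 4 and 5 there are at most $6\theta^n$ such members. This proves the upper bound on $\ell(u)$.

The last inequality in (5) follows from (4) by induction on $|v|$. For positivity, prefix a longest chain in $\Sigma^n$ with $0^k$. The result is below $1^k$, so $V(1^k)\ge\beta^k/12$. Hence $\ell(\varepsilon)>0$ and $\ell(u)\ge\beta^{|u|}\ell(\varepsilon)>0$.

(iv) *Intervals.* Let $I(u)=[V(u),V(u)+\ell(u)]$. If $zx\prec yx'$, then $V(z)\le V(yx')$ by (3). Therefore

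$$I(y)\text{ lies strictly to the left of }I(z)\ \Rightarrow\ y\ll z. \tag{6}$$

We claim that

$$I(u)=\bigcup_{a\in\Sigma}I(ua). \tag{7}$$

By (3), each $I(ua)$ is contained in $I(u)$, and $I(u0)$ contains the left end point. Since $V(ux)\le V(u1^{|x|+1})$, the interval $I(u1)$ contains the right end point. A point of $I(u)$ missed by the union would divide the intervals $I(ua)$ into two non-empty groups, one on each side of it. By (6) and Lemma 2(a), the policy would be split. This proves (7).

By (5) and (7), the values $V(ux)$, for $x\in\Sigma^*$, are dense in $I(u)$.

(v) *A delay acts affinely.* Fix a pattern $a$. By (4), the rule $g(V(ax))=V(x)$ defines a non-decreasing function with Lipschitz constant at most $\theta$. By density it extends to such a function on $I(a)$. For every $v$, it maps the end points of $I(av)$ to those of $I(v)$.

Let $\kappa=\sup_u\theta^{|u|}\ell(u)$. By (5), $0<\kappa\le6$. Let $p$ be an interior point of $I(a)$ at which $g$ is differentiable. By (7), for each $n$ there is a $v_n\in\Sigma^n$ with $p\in I(av_n)$.

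Fix a record $u$. By (5), the interval $I(av_nu)$ lies within distance $6\beta^{n+1}$ of $p$ and has length at least $\beta^{n+1}\ell(u)$. The ratio of these two bounds does not depend on $n$. So the difference quotient of $g$ over this interval tends to $g'(p)$. That quotient is

$$\frac{\ell(v_nu)}{\ell(av_nu)}\ \ge\ \frac{\beta^n\ell(u)}{\kappa\beta^{n+1+|u|}}\ =\ \theta\cdot\frac{\theta^{|u|}\ell(u)}{\kappa}.$$

Letting $n\to\infty$ and then taking the supremum over $u$ gives $g'(p)\ge\theta$. Hence $g'=\theta$ almost everywhere. Since $g$ is Lipschitz and $g(V(a))=0$, we obtain $g(p)=\theta\,(p-V(a))$ throughout $I(a)$. Equivalently,

$$V(ax)=V(a)+\beta V(x).$$

Thus $V(u)=\sum_tV(u_t)\beta^t$. By (3), $0=V(0)\le V(a)\le V(1)$, and $V(1)>0$ because $V(1^k)>0$. We now divide $V$ by $V(1)$. It becomes a discounted sum, and

$$I(u)=[V(u),\,V(u)+\beta^{|u|}\Lambda],\qquad\Lambda=\frac1{1-\beta}.$$

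(vi) *The policy refines $V$.* Let $|u|=|v|$ and $V(u)<V(v)$. By (7), for each $j$ there is a $z\in\Sigma^{|u|+j}$ such that $I(z)$ contains the midpoint of $V(u)$ and $V(v)$. For large $j$, the intervals $I(u0^j)$, $I(z)$ and $I(v0^j)$ are disjoint and occur in this order. By (6) and Lemma 2(f), $u\prec v$.

(vii) *The base.* The *carry* of $(u,v)\in\Sigma^n\times\Sigma^n$ is $r(u,v)=\theta^n(V(v)-V(u))$. We claim that only finitely many carries lie in $[0,\Lambda]$.

Suppose $0\le r(u,v)<r(u',v')\le\Lambda$. By density, choose $x$ with $V(x)$ strictly between these carries, and put $y=0^{|x|}$. Then $V(vy)<V(ux)$ and $V(u'x)<V(v'y)$. By (vi), $vy\prec ux$ and $u'x\prec v'y$. So $(u,v)$ and $(u',v')$ lead to different states of any deterministic automaton for the comparison language. The claim follows from Lemma 1.

Let $X_n=\{\theta^nV(u)\mid u\in\Sigma^n\}$. Let $G$ be the set of differences between consecutive elements of $X_n$, taken over all $n\ge1$. These differences are carries, and by (7) they are at most $\Lambda$. So $G$ is finite and non-empty. Appending $0$ to a record shows that $\theta X_n\subseteq X_{n+1}$. Hence every element of $\theta G$ is a sum of elements of $G$. Multiplication by $\theta$ therefore preserves a non-zero finitely generated subgroup of $\mathbb R$, and $\theta$ is an algebraic integer.

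The carries of pairs of records over $\{0,1\}$ form the set $\theta S(\theta)$. By the claim, this set is not dense. If $\theta<2$, Feng's theorem shows that $\theta$ is a Pisot number. By Siegel's theorem, $\theta\ge\rho$ in all cases.

(viii) *The law.* By (1),

$$V(0^5w)<\sum_{t\ge5}\theta^{-t}\le1\le V(1w').$$

Now (vi) gives (2). □

**Theorem 2** *On two patterns the base can be taken to be a Pisot number at most 2, every Pisot number occurs, and the number five is optimal.*

*Proof:* (1) In the veto case, (P1) shows that the first difference decides every comparison. This is the order of the discounted sum with base 2. In the discounting case, $\theta\le|\Sigma|=2$, so $\theta$ is a Pisot number.

(2) The order is a ranked policy, and is decisive by Observation 1. Its carries satisfy

$$r(ua,vb)=\theta\,\big(r(u,v)+b-a\big).$$

Put $\Lambda=\theta/(\theta-1)$, so that $\theta(\Lambda-1)=\Lambda$. A carry above $\Lambda$ stays above $\Lambda$, and a carry below $-\Lambda$ stays below $-\Lambda$. By Garsia's theorem, finitely many carries lie in $[-\Lambda,\Lambda]$. These values and two absorbing states form an automaton for the comparison language. Apply Lemma 1.

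(3) By (1), $\sum_{t\ge4}\rho^{-t}=\rho>1$. So $10^{n+3}\prec0^41^n$ for large $n$. The mirror image has the same preference, because $V(0^{n+3}1)<V(1^n0^4)$ for $n\ge1$. □

**Theorem 3** *Some policy with bounded memory prefers fewer surprises on records of length at most $W$ and has $\limsup_n\iota(n)\le\delta$.*

*Proof:* For $u,v\in\Sigma^n$, put $f_t=\#v_t-\#u_t$ for $t<n$ and $f_t=0$ for $t\ge n$. Put $D(u,v)=\sum_tf_t\theta^{-t}$. Choose $\theta>1$ so close to 1 that $D(u,v)\ge1/2$ for each of the finitely many pairs with $n\le W$ and $\#u<\#v$.

Let $0<\eta<1/2$ and $\gamma=\eta(\theta-1)$. Write $\lfloor\cdot\rfloor_\gamma$ for rounding down to a multiple of $\gamma$. Define

$$r_0=0,\qquad r_{t+1}=\lfloor\theta(r_t+f_t)\rfloor_\gamma,$$

and let $u\prec v$ iff $r_t\to+\infty$.

(i) *This is a policy.* It is irreflexive. Rounding down is monotone and superadditive, so induction gives $r_t(u,w)\ge r_t(u,v)+r_t(v,w)$. This proves transitivity. A common prefix only shifts the sequence $(r_t)$, and a common suffix leaves it unchanged, so (P1) holds.

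The rounding error accumulated by time $t$ is at most $\gamma\sum_{i<t}\theta^i\le\eta\theta^t$. Hence $r_t\ge\theta^t(D(u,v)-\eta)$ for $t\ge n$, and

$$D(u,v)>\eta\ \Rightarrow\ u\prec v. \tag{8}$$

This gives the required preferences on records of length at most $W$, and in particular (P2).

(ii) *It has bounded memory.* Let $d=|\mathcal{AB}|$ and $H=(\theta d+\gamma+1)/(\theta-1)$. If $r_t>H$, then $r_{t+1}>r_t+1$. If $r_t<-H$, then $r_{t+1}<r_t-1$. An automaton therefore needs only the multiples of $\gamma$ in $[-H,H]$ and two absorbing states. A state is accepting iff the recursion from that state, with all further $f_t=0$, tends to $+\infty$. Apply Lemma 1.

(iii) *It compares most pairs.* For uniformly random $u,v\in\Sigma^n$, the variable $D(u,v)$ converges in distribution to $Z=\sum_{t\ge0}F_t\theta^{-t}$. Here the $F_t$ are independent and identically distributed, and take the values 0 and 1, among others, with positive probability.

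Suppose that $Z$ has an atom, and let $T$ be the finite set of atoms of greatest mass. We have

$$\Pr(Z=z)=\sum_j\Pr(F_0=j)\Pr\big(Z=\theta(z-j)\big).$$

So $T$ is closed under $z\mapsto\theta z$ and under $z\mapsto\theta(z-1)$. The first property forces $T=\{0\}$, which contradicts the second. Hence $Z$ has no atoms.

By (8), $\limsup_n\iota(n)\le\Pr(|Z|\le\eta)$. This is at most $\delta$ when $\eta$ is small enough. □

**Theorem 4** *Proper set inclusion is the only impartial policy with bounded memory.*

*Proof:* Proper inclusion is an impartial policy with a regular comparison language. Conversely, let $\prec$ be impartial with bounded memory.

(i) *$u\subsetneq v$ implies $u\prec v$.* Let $a$ be a pattern and let $\alpha\in\mathcal{AB}\setminus a$. By (P2) and (P1), the two-step records satisfy $(\emptyset,a)\prec(\{\alpha\},a)$. Exchanging the two dates of each assumption in $a$ gives $(a,\emptyset)\prec(a\cup\{\alpha\},\emptyset)$. So $a\prec a\cup\{\alpha\}$. The claim follows from (P1) and transitivity.

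(ii) *$u\prec v$ implies $u\subsetneq v$.* Suppose $u\prec v$ and $u\not\subseteq v$. Take a deterministic automaton with $K$ states for the comparison language, and put $N=K|\mathcal{AB}|$. Then $u^N\prec v^N$, and at least $N$ dated assumptions belong to $u^N$ but not to $v^N$. By impartiality we can move $N$ of these to fill the first $K$ time points. We obtain an accepted word beginning with $(\mathcal{AB},\emptyset)^K$.

The automaton repeats a state within this prefix. Pumping gives records $u'\prec v'$ with $\#u'\ge\#v'$. Choose a permutation $\pi$ of the dated assumptions with $\pi v'\subseteq u'$. By impartiality and (i),

$$\pi u'\prec\pi v'\preceq u'.$$

Hence $\pi^{j+1}u'\prec\pi^ju'$ for all $j\ge0$. Since $\pi$ has finite order, $u'\prec u'$, a contradiction. So $u\subseteq v$, and $u\ne v$ by irreflexivity. □

## References

Amir, E., & Russell, S. (2003). Logical filtering. In *International Joint Conference on Artificial Intelligence*, pp. 75–82.

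Bansal, S., Chaudhuri, S., & Vardi, M. Y. (2022). Comparator automata in quantitative verification. *Logical Methods in Computer Science, 18(3)*, 13:1–13:28.

Berend, D., & Frougny, C. (1994). Computability by finite automata and Pisot bases. *Mathematical Systems Theory, 27*, 275–282.

Bleichrodt, H., Rohde, K. I. M., & Wakker, P. P. (2008). Koopmans' constant discounting for intertemporal choice: A simplification and a generalization. *Journal of Mathematical Psychology, 52(6)*, 341–347.

Boker, U., & Henzinger, T. A. (2014). Exact and approximate determinization of discounted-sum automata. *Logical Methods in Computer Science, 10(1:10)*, 1–33.

Doyle, J., & Wellman, M. P. (1991). Impediments to universal preference-based default theories. *Artificial Intelligence, 49*, 97–128.

Dupin de Saint-Cyr, F., & Lang, J. (2011). Belief extrapolation (or how to reason about observations and unpredicted change). *Artificial Intelligence, 175(2)*, 760–790.

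Feng, D.-J. (2016). On the topology of polynomials with bounded integer coefficients. *Journal of the European Mathematical Society, 18(1)*, 181–193.

Fishburn, P. C. (1970). Intransitive indifference with unequal indifference intervals. *Journal of Mathematical Psychology, 7*, 144–149.

Friedman, N., & Halpern, J. Y. (1996). A qualitative Markov assumption and its implications for belief change. In *Conference on Uncertainty in Artificial Intelligence*, pp. 263–273.

Frougny, C. (1992). Representations of numbers and finite automata. *Mathematical Systems Theory, 25*, 37–60.

Frougny, C., & Pelantová, E. (2018). Two applications of the spectrum of numbers. *Acta Mathematica Hungarica, 156*. arXiv:1512.04234.

Garsia, A. M. (1962). Arithmetic properties of Bernoulli convolutions. *Transactions of the American Mathematical Society, 102*, 409–432.

Kautz, H. (1986). The logic of persistence. In *National Conference on Artificial Intelligence*.

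Koopmans, T. C. (1960). Stationary ordinal utility and impatience. *Econometrica, 28(2)*, 287–309.

Lehmann, D., & Magidor, M. (1992). What does a conditional knowledge base entail? *Artificial Intelligence, 55(1)*, 1–60.

Martin, U., & Scott, E. (1997). The order types of termination orderings on monadic terms, strings and multisets. *Journal of Symbolic Logic, 62(2)*, 624–635.

Milnor, J., & Thurston, W. (1988). On iterated maps of the interval. In *Dynamical Systems*, Lecture Notes in Mathematics 1342, pp. 465–563. Springer.

Parry, W. (1966). Symbolic dynamics and transformations of the unit interval. *Transactions of the American Mathematical Society, 122*, 368–378.

Perlo-Freeman, S., & Pröhle, P. (1997). Scott's conjecture is true, position sensitive weights. In *Rewriting Techniques and Applications*. Springer.

Shoham, Y. (1988). Chronological ignorance: Experiments in nonmonotonic temporal reasoning. *Artificial Intelligence, 36*, 279–331.

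Siegel, C. L. (1944). Algebraic integers whose conjugates lie in the unit circle. *Duke Mathematical Journal, 11*, 597–602.

Vo, Q. B., & Foo, N. Y. (2005). Reasoning about action: An argumentation-theoretic approach. *Journal of Artificial Intelligence Research, 24*, 465–518.
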